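\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,a4wide,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\vt}{\vartheta}
\newcommand{\vs}{\varsigma}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title[LAN property at high jump intensity]{LAN property for an Ornstein-Uhlenbeck process with Poisson jumps of high intensity: saturation and a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
An Ornstein-Uhlenbeck process with drift parameter $\theta$, driven by a Brownian motion and a compensated Poisson process of intensity $\lambda$, is observed $n$ times with step $\Delta_n$. For fixed parameters, the asymptotic information on $\theta$ is an increasing affine function of $\lambda$. We determine how far this gain extends when $\lambda$ grows with $n$, assuming only that $\Delta_n\to0$ and $n\Delta_n\to\infty$. The information saturates at $6n/(\theta^3\Delta_n)$, then decreases according to the Fisher information of a wrapped normal law, and the gain disappears at the sharp threshold $\lambda=3\log(n\wedge\Delta_n^{-2})/(\pi^2\theta^2\Delta_n^3)$. We prove local asymptotic normality on both sides of the threshold, jointly in all three parameters below it, and construct one explicit estimator of $\theta$ which is efficient on both sides.
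\end{abstract}
\maketitle

\section{Introduction}

Let $B$ be a standard Brownian motion and $N$ an independent Poisson process with intensity $\lambda$. We study the Ornstein-Uhlenbeck (O-U) process
\begin{equation}\label{model}
X_t=x_0-\theta\int_0^tX_r\,dr+\sigma B_t+N_t-\lambda t,
\end{equation}
where $x_0$ is fixed. The unknown parameter $\vt=(\theta,\sigma^2,\lambda)$ belongs to $\mathcal P=\Theta\times\Sigma\times[\underline\lambda,\infty)$, where $\Theta$ and $\Sigma$ are compact intervals of $(0,\infty)$ and $\underline\lambda>0$. The data are $X^n=(X_{t_0},\dots,X_{t_n})$ with $t_k=k\Delta_n$, and throughout
\[
\Delta_n\to0,\qquad T_n:=n\Delta_n\to\infty .
\]
We write $\P_n^\vt$ for the law of $X^n$ and $p_n(X^n;\vt)$ for the likelihood. The true parameter $\vt_n=(\theta_n,\sigma_n^2,\lambda_n)$ may depend on $n$, and $\lambda_n$ may grow at any speed.

We say that local asymptotic normality (LAN) holds along $(\vt_n)$ with information $\Gamma_n$ if there are random vectors $\mathcal S_n$, asymptotically standard normal under $\P_n^{\vt_n}$, such that
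\begin{equation}\label{lan}
\log\frac{p_n(X^n;\vt_n')}{p_n(X^n;\vt_n)}=h_n^\top\mathcal S_n-\frac12|h_n|^2+o_\P(1)
\end{equation}
under $\P_n^{\vt_n}$, whenever $\vt'_n\in\mathcal P$ and $h_n=\Gamma_n^{1/2}(\vt_n'-\vt_n)$ is bounded. LAN in $\theta$ means the same statement with only $\theta$ perturbed. By the convolution and minimax theorems (see \cite{LY}), the inverse of the information on $\theta$ is then the smallest possible asymptotic variance, and a regular estimator which attains it is called efficient.

For a fixed parameter, the LAN property of \eqref{model} is due to Tran \cite{T}. The information on $\theta$ is
\begin{equation}\label{fixed}
\frac{T_n}{2\theta}\Big(1+\frac{\lambda}{\sigma^2}\Big)
\end{equation}
(see Remark \ref{rem1}). Thus the jumps help: they push the process to regions where the drift is large, and they can be subtracted from the increments. The gain in \eqref{fixed} is unbounded. Yet $X/\sqrt\lambda$ converges, as $\lambda\to\infty$, to a Gaussian O-U process, for which the information is only $T_n/(2\theta)$. This leads to the question of the present paper. \emph{Up to which intensity do the jumps help to estimate the drift, and how much can they help?}

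Gobet \cite{G} proved LAN for ergodic diffusions. For models with jumps, LAN was obtained by Kawai \cite{K}, by Kohatsu-Higa, Nualart and Tran \cite{KNT}, and by Ogihara and Uehara \cite{OU}, who allow parameters in all three coefficients when the jumps have a density. Efficient drift estimators which discard large increments are given in \cite{M,GLM}. In these works the L\'evy measure does not vary with $n$, and the information on the drift is that of continuous observation. Duval and Hoffmann \cite{DH} follow the information on the intensity of a compound Poisson process with jumps $\pm1$, from few to many jumps per step. Their question is the closest to ours, but their process has no drift and stays on a lattice. Diffusion approximations of shot noise are discussed in \cite{TL}. We know of no earlier result on the efficiency bound for $\theta$ when the intensity diverges.

The answer comes from the following mechanism. A jump has size one when it occurs, but by the next observation it has been damped by a random amount, whose variance is about $\theta^2\Delta_n^2/12$. A suitably scaled autoregressive residual is therefore a point of a shifted copy of $\Z$ plus a noise of variance
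\[
\tau\sim\sigma^2\Delta_n+\lambda\theta^2\Delta_n^3/12 .
\]
The gain is carried by this residual modulo one. The unknown jump times start to matter at $\lambda\asymp\Delta_n^{-2}$, and they blur the lattice at $\lambda\asymp\Delta_n^{-3}$. Between these scales the optimal rate is $\sqrt{n/\Delta_n}$, instead of $\sqrt{n\Delta_n}$. Even for $\tau\to\infty$ a faint periodic oscillation of the transition density remains, and it dominates the information up to
\begin{equation}\label{thr}
\lambda_n^*(\theta):=\frac{3}{\pi^2\theta^2\Delta_n^3}\,\log\big(n\wedge\Delta_n^{-2}\big).
\end{equation}
Above this value the Gaussian bound holds and least squares is efficient.

Several of our tools have precedents. Mariucci \cite{Ma} removes integer jumps by reducing increments modulo one. Oscillating local limit theorems for smoothed lattice sums are proved by Bobkov and Marsiglietti \cite{BM}. Here the smoothing is produced by the jumps themselves, and we need a version for logarithmic derivatives whose error is smaller than a vanishing oscillation. As in \cite{G,T}, we write scores as conditional expectations. Our integration by parts also acts on the jump times, in the manner of \cite{CP,BBM}, with a Stein kernel \cite{S} as weight. We pass from scores to LAN by the $L^2$ method of Le Cam and Jeganathan \cite{J}, also used in \cite{OU}. The estimator begins with a periodogram search, as in frequency estimation, where threshold effects are classical \cite{RB}, and ends with Le Cam's one-step correction.

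Section 2 states the results and Section 3 computes the scores. Section 4 proves the LAN properties and Section 5 treats the estimator. Section 6 lists what remains open. The Appendix contains the technical estimates.

\section{Main results}

To a parameter $\vt$ we attach
\begin{gather*}
\delta=\theta\Delta_n,\qquad \rho=e^{-\delta},\qquad a=a(\delta)=\frac{1-e^{-\delta}}{\delta},\qquad v=v(\delta)=\frac\delta2\coth\frac\delta2-1=\frac{\delta^2}{12}+O(\delta^4),\\
\mu=\lambda\Delta_n,\qquad s=\sigma^2\Delta_n(1+v),\qquad \tau=s+\mu v,\qquad \vs^2=\frac{\sigma^2+\lambda}{2\theta}.
\end{gather*}
Let $\phi_\tau$ be the $\cN(0,\tau)$ density. The wrapped normal density is
\[
w_\tau(x)=\sum_{l\in\Z}\phi_\tau(x-l)=\sum_{k\in\Z}e^{-2\pi^2k^2\tau}e^{2\pi ikx}.
\]
Its scores and informations for location and variance are
\[
\alpha_\tau=\frac{w_\tau'}{w_\tau},\qquad\beta_\tau=\frac{w_\tau''}{2w_\tau},\qquad J(\tau)=\int_0^1\alpha_\tau^2w_\tau\,dx,\qquad K(\tau)=\int_0^1\beta_\tau^2w_\tau\,dx .
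\]
Define, at the parameter $\vt_n$,
\[
\Gamma_n=\mathrm{diag}\big(\Gamma_n^\theta,\Gamma_n^{\sigma^2},\Gamma_n^\lambda\big):=n\Delta_n^2\,\mathrm{diag}\Big(\vs^2J(\tau),\;K(\tau),\;J(\tau)+\frac1\mu\Big).
\]
A sequence $(\vt_n)$ in $\mathcal P$ is \emph{subcritical} if $\limsup\lambda_n/\lambda_n^*(\theta_n)<1$, and \emph{supercritical} if $\liminf\lambda_n/\lambda_n^*(\theta_n)>1$.

\begin{theorem}\label{sub}
Along every subcritical sequence, LAN holds jointly in $(\theta,\sigma^2,\lambda)$ with information $\Gamma_n$. If moreover $\lambda_n\to\infty$, then $\Gamma_n^\theta/T_n\to\infty$.
\end{theorem}

\begin{theorem}\label{super}
Along every supercritical sequence, LAN holds in $\theta$ with information $T_n/(2\theta_n)$.
\end{theorem}

By Lemma \ref{wrap} below, the information on $\theta$ is asymptotically equivalent to the following quantities, where $c_0\in(0,\infty)$.
\[
\renewcommand{\arraystretch}{1.5}
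\begin{array}{l|l}
\text{intensity}&\text{information on }\theta\\\hline
\lambda\ll\Delta_n^{-2}&n\Delta_n(\sigma^2+\lambda)/(2\theta\sigma^2)\\
\lambda\Delta_n^2\to c_0&(n/\Delta_n)\,6c_0/(12\theta\sigma^2+c_0\theta^3)\\
\Delta_n^{-2}\ll\lambda\ll\Delta_n^{-3}&(n/\Delta_n)\,6/\theta^3\\
\lambda\Delta_n^3\to c_0&(n/\Delta_n)\,c_0J(c_0\theta^2/12)/(2\theta)\\
\lambda\gg\Delta_n^{-3},\text{ subcritical}&4\pi^2\theta^{-1}n\Delta_n^2\lambda\exp(-\pi^2\theta^2\lambda\Delta_n^3/3)\\
\text{supercritical}&n\Delta_n/(2\theta)
\end{array}
\]
The third line is the maximum. Indeed, $J(\tau)\le1/\tau$ and $\tau\ge(\sigma^2+\lambda)\Delta_nv$, so that $\Gamma^\theta_n\le T_n/(2\theta v)$.

These bounds are local, and the lattice structure makes the likelihood oscillate, so it is not automatic that they can be attained. For $\theta'\in\Theta$ and $j\in\{0,1\}$, put
\[
Y_k(\theta')=\frac{X_{t_{k+1}}-e^{-\theta'\Delta_n}X_{t_k}}{a(\theta'\Delta_n)},\qquad R_j(\theta')=\frac1n\sum_kX_{t_k}^je^{2\pi iY_k(\theta')}.
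\]
Sums over observations always run over $0\le k<n$, and $\bar X=n^{-1}\sum_kX_{t_k}$.
\begin{enumerate}
\item Let $\hat\theta^{(1)}$ maximize $|R_0|$ on $\Theta$.
\item Let $\hat\theta^{(2)}$ be a zero of $\mathrm{Im}(\overline{R_0}R_1)$ in $\Theta$ nearest to $\hat\theta^{(1)}$. Define $\hat\tau$ and $\hat m$ (modulo one) by $R_0(\hat\theta^{(2)})=\exp(-2\pi^2\hat\tau-2\pi i\hat m)$, and let $\hat W_k=Y_k(\hat\theta^{(2)})+\hat m$.
\item Set
\[
\hat\theta^{(3)}=\hat\theta^{(2)}+\frac{\sum_k(X_{t_k}-\bar X)\alpha_{\hat\tau}(\hat W_k)}{\Delta_nJ(\hat\tau)\sum_k(X_{t_k}-\bar X)^2},\qquad
\hat\theta^{\rm LS}=-\frac1{\Delta_n}\log\frac{\sum_kX_{t_k}X_{t_{k+1}}}{\sum_kX_{t_k}^2}.
\]
\item Let $\hat\theta_n=\hat\theta^{(3)}$ if $T_n^{-1}\sum_k(X_{t_{k+1}}-X_{t_k})^2\le\lambda_n^*(\hat\theta^{\rm LS})$, and $\hat\theta_n=\hat\theta^{\rm LS}$ otherwise.
\end{enumerate}
An estimator whose definition fails is set equal to a fixed point of $\Theta$. The construction has no tuning parameter and uses neither $\sigma$ nor $\lambda$.

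\begin{theorem}\label{est}
Let $\theta_n$ stay in a compact subset of the interior of $\Theta$. Put $I_n=\Gamma_n^\theta$ if $(\vt_n)$ is subcritical, and $I_n=T_n/(2\theta_n)$ if it is supercritical. In both cases, $\sqrt{I_n}(\hat\theta_n-\theta_n)$ converges in law to $\cN(0,1)$ under $\P_n^{\vt_n}$.
\end{theorem}

Since this holds along all such sequences, $\hat\theta_n$ is regular, and hence efficient. The next proposition shows that neither the Fisher information nor LAN alone identifies the attainable accuracy in this model.

\begin{proposition}\label{extra}
\textnormal{(i)} If $\lambda_n\to\infty$, at any speed, then
\[
\E\big[(\partial_\theta\log p_n(X^n;\vt_n))^2\big]\sim\Gamma_n^\theta+T_n/(2\theta_n).
\]
\textnormal{(ii)} Let $(\vt_n)$ be subcritical with $\liminf\lambda_n\Delta_n/\sqrt n>0$. There exist $\lambda'_n$ with $\lambda_n'-\lambda_n\asymp\lambda_n/\sqrt n$ such that the total variation distance between $\P_n^{\vt_n}$ and $\P_n^{(\theta_n,\sigma_n^2,\lambda_n')}$ stays bounded away from one, while $\Gamma_n^\lambda(\lambda_n'-\lambda_n)^2\to\infty$. Thus no estimator of $\lambda$ has the rate $(\Gamma_n^\lambda)^{1/2}$ along both sequences.
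\end{proposition}

\begin{remark}
The transition can be abrupt. Take $\Delta_n=n^{-d}$ with $1/2<d<1$, and $\lambda_n=x\lambda_n^*(\theta)$. For $0<x<1$, the efficient variance is smaller than the Gaussian one by a factor $n^{2d-x+o(1)}$. For $x>1$ the factor is one. By Proposition \ref{extra}(i), for $1<x<2d$ the Cram\'er-Rao bound is too small by a power of $n$.
\end{remark}

\begin{remark}\label{rem1}
For fixed $\vt$, Theorem \ref{sub} gives \eqref{fixed}, $\Gamma_n^{\sigma^2}\sim n/(2\sigma^4)$ and $\Gamma_n^\lambda\sim T_n(\sigma^{-2}+\lambda^{-1})$. This recovers \cite[Theorem 2.1]{T} with no condition on $n\Delta_n^2$, and with one correction. The factor $\sigma_0^2+1$ in the arXiv version of \cite{T} should read $\sigma_0^2+\lambda_0$, because the invariant law has variance $\vs^2$.
\end{remark}

\section{Preliminaries}

We drop the index $n$, write $\|\cdot\|_p$ for the $L^p$ norm, and let $c,C$ denote positive constants independent of $n$. Passing to subsequences, we may always assume one of
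\[
\text{(A)}\quad\tau\to0,\qquad\qquad\text{(B)}\quad\tau\to\tau_\infty\in(0,\infty].
\]
Since the estimates are proved along arbitrary sequences, they also hold uniformly along the segments of parameters used in Section 4. Put
\[
q=e^{-2\pi^2\tau},\quad\ell=1\wedge\sqrt\tau,\quad\kappa=\mu+\tau=2\delta(1+v)\vs^2,\quad\xi_k=X_{t_k}/\vs,\quad J=J(\tau),\quad K=K(\tau),
\]
and let $\F_k$ be generated by $B$ and $N$ up to time $t_k$. We have $c\Delta\le\tau\le C\mu$, $\vs^2\asymp\lambda$ and $n\mu\to\infty$. In case (B), $\mu\asymp\tau\Delta^{-2}\to\infty$ and $\kappa\sim\mu$, and we set $\epsilon=\mu^{-1/2}\log^3\mu$.

The definition \eqref{thr} gives
\begin{equation}\label{tauthr}
4\pi^2\tau=(1+o(1))\frac{\lambda}{\lambda^*(\theta)}\log(n\wedge\Delta^{-2})+o(1).
\end{equation}
Along a subcritical sequence, therefore, $q^2\ge c(n\wedge\Delta^{-2})^{\gamma-1}$ for some $\gamma\in(0,1)$, and $\tau\le C\log(1/\Delta)$. Hence
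\begin{equation}\label{subfacts}
nq^2\ge cn^\gamma,\qquad\tau\Delta\to0,\qquad\text{and, in case (B),}\quad\epsilon=o(q).
\end{equation}

Solving \eqref{model} yields $X_{t_{k+1}}=\rho X_{t_k}+aZ_k$. Here $(Z_k,W_k)$ is independent of $\F_k$ and distributed as
\begin{equation}\label{Z}
Z=M-\mu+W,\qquad W=G+\sum_{i=1}^M(V_i-1),\qquad V_i=e^{-\delta U_i}/a,
\end{equation}
where $M$ is Poisson with mean $\mu$, $G$ is $\cN(0,s)$, the $U_i$ are uniform on $[0,1]$, and all are independent. A copy $V$ of $V_i$ satisfies $\E V=1$, $\Var V=v$ and $|V-1|\le\delta$. Thus $Z$ and $W$ are centered, with variances $\kappa$ and $\tau$. Note that $W\equiv Z+\mu$ modulo one, so that $\alpha_\tau(W)$ and $\beta_\tau(W)$ are functions of $Z$.

For $j\ge2$, the $j$-th cumulants of $W$ and $Z$ are bounded in modulus by $\delta^{j-2}\tau$ and $C_j\mu$ respectively. Since $\delta^2=o(\tau)$, we obtain, for every $p$,
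\begin{equation}\label{mom}
W/\sqrt\tau\to\cN(0,1)\text{ with all moments},\quad\E Z^4\le C(\mu+\mu^2),\quad\|Z\|_p+\|\sqrt M\|_p=o(\vs).
\end{equation}
Let $\Psi(\zeta)=s\zeta^2/2+\mu(\E e^{\zeta V}-1-\zeta)$, so that $\E e^{\zeta Z}=e^{\Psi(\zeta)}$. Suppose that $\zeta=2\pi ik+\zeta_0$ with $k\in\Z$, $|\zeta_0|\le4$ and $\delta|\zeta|\le1$. Then $\E e^{\zeta V}=e^{\zeta_0}\{1+\frac12v\zeta^2(1+O(\delta|\zeta|))\}$, whence
\begin{equation}\label{Psi}
\Psi(\zeta)+2\pi ik\mu=\mu(e^{\zeta_0}-1-\zeta_0)+\frac{\tau\zeta^2}2\big(1+O(|\zeta_0|+\delta|\zeta|)\big).
\end{equation}

We shall also compute residuals with a wrong value $\theta'$. For $\delta'=\theta'\Delta$,
\[
z_{\theta'}(x,y):=\frac{y-e^{-\delta'}x}{a(\delta')}=(1+v(\delta'))(y-x)+\frac{\delta'}2(x+y).
\]
Subtracting the same identity at $\theta$ gives
\begin{equation}\label{res}
z_{\theta'}(x,\rho x+aZ)=Z+bx+\eta Z,\qquad b=(\delta'-\delta)(1+O(\Delta)),\quad\eta=O(|\delta'-\delta|).
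\end{equation}
This holds for complex $|\delta'|\le1$, and $b,\eta$ are analytic in $\delta'$.

\begin{lemma}\label{erg}
For each $r>0$, $\sup_{n,k}\E e^{r|\xi_k|}<\infty$. If $|\varphi'(x)|\le C(1+|x|)$, then $n^{-1}\sum_k\varphi(\xi_k)$ has variance $O(1/T)$. Moreover, $\bar\xi:=n^{-1}\sum_k\xi_k\to0$ and $n^{-1}\sum_k\xi_k^2\to1$ in $L^2$.
\end{lemma}
\begin{proof}
The variable $\xi_k-\rho^k\xi_0$ is centered and infinitely divisible, with variance $1-\rho^{2k}$ and L\'evy measure supported in $[0,1/\vs]$. This gives the exponential moments and the limits of the expectations. Next, $\xi_{k+j}-\rho^j\xi_k$ is independent of $\xi_k$, and $\|\varphi(\xi_{k+j})-\varphi(\xi_{k+j}-\rho^j\xi_k)\|_2\le C\rho^j$. The covariances at lag $j$ are thus $O(\rho^j)$, and $n(1-\rho)\asymp T$.
\end{proof}

The next lemma is proved in the Appendix. We write $\langle x\rangle$ for the distance from $x$ to $\Z$.

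\begin{lemma}\label{wrap}
\textnormal{(i)} As $\tau\to0$, $J\sim1/\tau$ and $K\sim1/(2\tau^2)$. As $\tau\to\infty$, $J\sim8\pi^2q^2$ and $K\sim8\pi^4q^2$. For all $\tau$, we have $J\le1/\tau$, $J\asymp q^2\ell^{-2}$ and $K\asymp q^2\ell^{-4}$.

\textnormal{(ii)} For $i+j\ge1$, $\ |\partial_x^i\partial_\tau^j\log w_\tau(x)|\le C_{ij}\,q\,\ell^{-i-2j}(1+\langle x\rangle/\ell)^{i+2j}$.

\textnormal{(iii)} In case \textnormal{(A)}, the variables $\alpha_\tau(W)+W/\tau$, $\alpha'_\tau(W)+1/\tau$ and $\beta_\tau(W)-(W^2-\tau)/(2\tau^2)$ tend to zero in every $L^p$.
\end{lemma}

Let $f$ be the density of $Z$, regarded as depending on the free parameters $(\delta,s,\mu)$. It is a positive smooth Gaussian mixture, and $\partial_sf=f''/2$. A dot denotes $\partial_\delta$. Integrating by parts in $G$ alone would produce negative powers of $s$, which may be much smaller than $\tau$. This is why we use the jump times as well.

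\begin{lemma}\label{ibp}
There are random variables $\cH_1,\cH_2,\cH_3$ such that, at the point $Z$,
\[
\frac{f'}f=-\E[\cH_1|Z],\quad\frac{f''}f=\E[\cH_2|Z],\quad\frac{\partial_\delta f}f=\E[\cH_3|Z],\quad\frac{\partial_\mu f-f'}f=\frac{\E[Z-W|Z]}\mu,
\]
and, for every $p$,
\[
\Big\|\cH_1-\frac W\tau\Big\|_p=o(\tau^{-1/2}),\qquad\Big\|\cH_2-\frac{W^2-\tau}{\tau^2}\Big\|_p=o(\tau^{-1}),\qquad\|\cH_3\|_p=o(\vs\tau^{-1/2}).
\]
\end{lemma}
\begin{proof}
The density of $V$ is $1/(\delta x)$ on $[\rho/a,1/a]$, an interval of length $\delta$. The function $g(x)=x\int_{\rho/a}^x(1/y-1)dy$ is nonnegative there and vanishes at both endpoints. It satisfies
\[
\E[g(V)\varphi'(V)]=\E[(V-1)\varphi(V)],\qquad\E g(V)=v,\qquad|g^{(j)}|\le C\delta^{2-j}\quad(j\le2).
\]
Conditionally on $M$, let $D=s\,\partial_G+\sum_{i\le M}g(V_i)\partial_{V_i}$. Then $\E[DF|M]=\E[WF|M]$ for smooth $F$ with polynomially bounded derivatives. Put
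\[
A=DZ=DW=s+\sum_{i\le M}g(V_i),\qquad A_1=\frac{DA}A,\qquad\cH(F)=\frac{(W+A_1)F-DF}A.
\]
The bounds on $g$ give $|A_1|\le C\delta$ and $|DA_1|\le C\delta^2$. Applying the duality to $\varphi(Z)F/A$, we get
\begin{equation}\label{dual}
\E[\varphi'(Z)F|M]=\E[\varphi(Z)\cH(F)|M].
\end{equation}
The first three formulas follow, with $\cH_1=\cH(1)$, $\cH_2=\cH(\cH_1)$ and $\cH_3=\cH(\dot W)$, where $\dot W=\sum_{i\le M}\dot V_i$. The fourth follows from $\partial_\mu\E\varphi(Z)=\E[\varphi(Z)(M/\mu-1)]-\E\varphi'(Z)$.

The variable $A-s$ is compound Poisson with nonnegative jumps, $\E A=\tau$ and $\Var A\le C\delta^2\tau$. Hence $\E e^{-r(A-\tau)}\le e^{Cr^2\delta^2\tau}$ for $r>0$, and $\P(A\le\tau/2)\le e^{-c\tau/\delta^2}$. As $\tau/A\le\tau/s\le C\tau/\delta^2$ and $\tau/\delta^2\to\infty$, we conclude that $\tau/A\to1$ in every $L^p$. The first two estimates now follow from \eqref{mom} and
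\[
\cH_1=\frac{W+A_1}A,\qquad\cH_2=\frac{(W+A_1)(W+2A_1)-A-DA_1}{A^2}.
\]
Finally, $\dot V=V(\delta^{-1}\log(aV)-\dot a/a)$ is centered and bounded, and its derivative in $V$ is $O(1/\delta)$. So $\|\dot W\|_p\le C\|\sqrt M\|_p$ and $|D\dot W|\le C(A-s)/\delta\le C\sqrt{MA}$. Together with \eqref{mom}, this bounds $\cH_3$.
\end{proof}

In case (B), the conditional expectations are evaluated by the following local limit theorem, proved in the Appendix.

\begin{proposition}\label{llt}
Assume \textnormal{(B)} and put $r(z)=(1+|z|/\sqrt\kappa)/\sqrt\kappa$. Uniformly for $|z|\le\sqrt\kappa\log\mu$,
\begin{gather*}
f(z)=\phi_\kappa(z)\{w_\tau(z+\mu)+O(\epsilon)\},\qquad\frac{f'}f(z)=\alpha_\tau(z+\mu)-\frac z\kappa+O\big(\epsilon(q+r(z))\big),\\
\frac{f''}{2f}(z)=\beta_\tau(z+\mu)+O(\epsilon),\qquad\frac{\partial_\mu f-f'}f(z)=O(\epsilon),\qquad\frac{\partial_\delta f}f(z)=O\big(\mu\Delta(q+r(z)^2)\big).
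\end{gather*}
\end{proposition}

Since $\Psi(t)\le C\kappa t^2$ for real $|t|\le1$, the event $|Z|>\sqrt\kappa\log\mu$ has probability at most $2e^{-c\log^2\mu}$. By Lemma \ref{ibp}, the ratios above have $L^p$ norms bounded by a power of $\mu$. This event is therefore negligible in the moment estimates below. The first formula and the Riemann-Lebesgue lemma also show that, with $w_\infty=1$,
\begin{equation}\label{weak}
(Z/\sqrt\kappa,\ W\bmod1)\ \text{ converges in law to }\ \cN(0,1)\otimes w_{\tau_\infty}(x)dx\quad\text{in case (B)}.
\end{equation}

The transition density is $p(x,y)=a^{-1}f(z)$, where $z=z_\theta(x,y)$. With $\xi=x/\vs$, define
\[
\psi_\vt(x,y)=\Big(\frac{\xi\,\alpha_\tau(z+\mu)}{\sqrt J},\ \frac{\beta_\tau(z+\mu)}{\sqrt K},\ \frac{\kappa\,\alpha_\tau(z+\mu)+z}{\mu\sqrt{J+1/\mu}}\Big)^\top.
\]
In the next statement $y=\rho x+aZ$, and $o_2(u)$ is a variable whose $L^2$ norm is $o(u)$ uniformly in $x$.

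\begin{proposition}\label{score}
In case \textnormal{(B)},
\begin{equation}\label{scoreB}
\partial_\theta\log p=\Delta\vs\big\{\xi\,(\alpha_\tau(W)-Z/\kappa)+(1+|\xi|)\,o_2(q+\mu^{-1/2})\big\}.
\end{equation}
Along every subcritical sequence, and in particular in case \textnormal{(A)},
\begin{equation}\label{scoreS}
\sqrt n\,\Gamma^{-1/2}\nabla_\vt\log p=\psi_\vt+(1+|\xi|)\,o_2(1).
\end{equation}
\end{proposition}
\begin{proof}
The chain rule gives $\partial_{\sigma^2}\log p=\Delta(1+v)f''/(2f)$, $\partial_\lambda\log p=\Delta\partial_\mu f/f$, and
\[
\frac{\partial_\theta\log p}\Delta=\frac\rho a\,x\frac{f'}f+\mathcal E,\qquad\mathcal E=-\frac{\dot a}a\Big(1+Z\frac{f'}f\Big)+\frac{\partial_\delta f}f+\sigma^2\Delta\dot v\frac{f''}{2f}.
\]
Here $\rho/a\to1$, $\dot a=O(1)$ and $\dot v=O(\Delta)$. The last term of $\mathcal E$ has norm $O(\Delta^2/\tau)=O(\Delta)$.

Assume (A). Since $\alpha_\tau(W)$ and $\beta_\tau(W)$ are functions of $Z$, Lemmas \ref{wrap}(iii) and \ref{ibp} give
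\[
f'/f=\alpha_\tau(W)+o_2(\sqrt J),\quad f''/(2f)=\beta_\tau(W)+o_2(\sqrt K),\quad\E[W|Z]=-\tau\alpha_\tau(W)+o_2(\tau).
\]
By \eqref{mom} and Lemma \ref{ibp}, $\mathcal E=o_2(\vs\sqrt J)$. This proves \eqref{scoreS}.

Assume (B), and note that $\vs(q+\mu^{-1/2})\asymp\Delta^{-1/2}(1+\sqrt\mu\,q)$. Proposition \ref{llt} gives $\|\mathcal E\|_2\le C(1+\sqrt\mu\,q+\mu\Delta q)$. If $\tau\le\Delta^{-1/2}$, then $\mu\Delta q\asymp\sqrt{\tau\mu}\,q\le\Delta^{-1/4}\sqrt\mu\,q$. Otherwise $\mu\Delta q\asymp\tau q/\Delta\le\tau^3q\le C$. In both cases $\mathcal E=o_2(\vs(q+\mu^{-1/2}))$, and \eqref{scoreB} follows. For a subcritical sequence, $\mu^{-1/2}\le\epsilon=o(q)$ and $\sqrt J\asymp\sqrt K\asymp q$. So \eqref{scoreB} and Proposition \ref{llt} give \eqref{scoreS}.
\end{proof}

We use the martingale central limit theorem in the following form (see \cite[Section 3.2]{HH}). If, for an array of martingale differences, the sums of the conditional variances tend to one in probability and the sums of the fourth moments tend to zero, then the row sums converge in law to $\cN(0,1)$.

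\section{Proof of Theorems \ref{sub} and \ref{super}}

We first reduce the expansion of the likelihood to an $L^2$ approximation of the score. We then verify this approximation and identify the limit below the threshold. The last subsection deals with supercritical sequences.

\subsection{Expansion of the log-likelihood ratio}
For $t\in[0,1]$, let $p_t$ be the transition density at $\vt_t=\vt+t(\vt'-\vt)$, and let $l_t=\sqrt n\,\partial_t\log p_t$. A subscript $k$ on a function of $(x,y)$ means evaluation at $(X_{t_k},X_{t_{k+1}})$.

\begin{lemma}\label{exp}
Suppose that real functions $\chi(x,y)$, depending on $n$, satisfy
\begin{equation}\label{cond}
\int\Big\{(l_t-\chi)^2+\frac{\chi^4}n\Big\}p_t\,dy\le o(1)(1+|\xi|)^C,\qquad\int\chi^2p_t\,dy\le C(1+|\xi|)^C,
\end{equation}
uniformly in $t$ and $x$. Then, under $\P_n^\vt$,
\[
\log\frac{p_n(X^n;\vt')}{p_n(X^n;\vt)}=\frac1{\sqrt n}\sum_kl_{0,k}-\frac Q2+o_\P(1),\qquad Q:=\frac1n\sum_k\E[\chi_k^2|\F_k].
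\]
\end{lemma}
\begin{proof}
We have $\partial_t\sqrt{p_t}=l_t\sqrt{p_t}/(2\sqrt n)$, so $\int(\sqrt{p_t}-\sqrt{p_0})^2dy\le C(1+|\xi|)^C/n$. By the Cauchy-Schwarz inequality,
\[
\int\chi^2(\sqrt{p_t}-\sqrt{p_0})^2dy\le\Big(\int\chi^4(p_t+p_0)dy\int(\sqrt{p_t}-\sqrt{p_0})^2dy\Big)^{1/2}\le o(1)(1+|\xi|)^C.
\]
Thus $l_t\sqrt{p_t}-\chi\sqrt{p_0}$ has norm $o(1)(1+|\xi|)^C$ in $L^2(dy)$. Integrating in $t$ and using Lemma \ref{erg}, we find that $\Lambda=\sqrt{p_1/p_0}-1$ satisfies
\[
\sum_k\E\big(2\Lambda_k-\chi_k/\sqrt n\big)^2\to0,\qquad\sum_k\E\big(2\Lambda_k-l_{0,k}/\sqrt n\big)^2\to0 .
\]
Also $Q=O_\P(1)$ and $n^{-2}\sum_k\E\chi_k^4\to0$. It follows that $\max_k|\Lambda_k|=o_\P(1)$, and that $\sum_k\Lambda_k^2$ and $\sum_k\E[\Lambda_k^2|\F_k]$ both equal $Q/4+o_\P(1)$. Since $\E[l_{0,k}|\F_k]=0$ and $2\E[\Lambda_k|\F_k]=-\E[\Lambda_k^2|\F_k]$, we get
\[
2\sum_k\Lambda_k=n^{-1/2}\sum_kl_{0,k}-Q/4+o_\P(1).
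\]
The log-likelihood ratio is $2\sum_k\log(1+\Lambda_k)=2\sum_k\Lambda_k-\sum_k\Lambda_k^2+o_\P(1)$.
\end{proof}

\subsection{Negligible contributions}
\begin{lemma}\label{negl}
If $\vt$ is subcritical and $h=\Gamma^{1/2}(\vt'-\vt)$ is bounded, then $\chi=h^\top\psi_\vt$ satisfies \eqref{cond}.
\end{lemma}
\begin{proof}
A subscript $t$ refers to $\vt_t$. By \eqref{subfacts} and Lemma \ref{wrap}(i), $(nJ)^{-1/2}=o(\ell)$ and $(nK)^{-1/2}=o(\ell^2)$. Hence
\begin{equation}\label{small}
\vs|\delta_t-\delta|+|\mu_t-\mu|=o(\ell),\qquad\Delta|\sigma_t^2-\sigma^2|=o(\ell^2).
\end{equation}
We have $\mu J\ge c$, because $\tau\le C\mu$ in case (A) and $\epsilon=o(q)$ in case (B). So $\Gamma^\theta\asymp T\mu J\to\infty$ and $\theta_t-\theta\to0$. Moreover $|\mu_t/\mu-1|\le C(n\mu)^{-1/2}\to0$. Thus $\vt_t$ is subcritical, uniformly in $t$. Since $\mu\Delta/\vs\le C\sqrt{\tau\Delta}=o(\ell)$,
\[
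|\tau_t-\tau|\le C\big(\Delta|\sigma_t^2-\sigma^2|+\Delta^2|\mu_t-\mu|+\mu\Delta|\delta_t-\delta|\big)=o(\ell^2).
\]
Consequently $\kappa_t/\kappa$, $\vs_t/\vs$, $J(\tau_t)/J$ and $K(\tau_t)/K$ tend to one, and $\Gamma_t\Gamma^{-1}$ tends to the identity. In view of \eqref{scoreS} at $\vt_t$, it remains to compare $\psi_\vt$ with $\psi_{\vt_t}$ at $y=\rho_tx+a_tZ_t$, and to bound their moments.

By \eqref{res}, \eqref{mom} and \eqref{small}, $\|z_\theta(x,y)-Z_t\|_p\le o(\ell)(1+|\xi|)$. Modulo one, $z_\theta(x,y)+\mu$ therefore differs from $W_t$ by a term of the same size. Also $\|\langle W_t\rangle/\ell\|_p\le C$. Lemma \ref{wrap}(ii) and the mean value theorem give
\[
\frac{\|\alpha_\tau(z_\theta+\mu)-\alpha_{\tau_t}(W_t)\|_p}{\sqrt J}+\frac{\|\beta_\tau(z_\theta+\mu)-\beta_{\tau_t}(W_t)\|_p}{\sqrt K}\le o(1)(1+|\xi|)^C,
\]
and $\alpha_{\tau_t}(W_t)/\sqrt J$ and $\beta_{\tau_t}(W_t)/\sqrt K$ are bounded in $L^p$. The only other term in $\psi_\vt$ is $z_\theta$, with a coefficient at most $\mu^{-1/2}$. Since $\ell\le C\sqrt\mu$, replacing $z_\theta$ by $Z_t$ there costs $o(1)(1+|\xi|)$. Finally, $Z_t/\sqrt\mu$ has a bounded second moment, and its fourth moment is $O(1+1/\mu)=o(n)$.
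\end{proof}

\subsection{Main contributions: LAN property}
\begin{lemma}\label{main}
Along a subcritical sequence, $n^{-1}\sum_k\E[\psi_{\vt,k}\psi_{\vt,k}^\top|\F_k]$ tends in probability to the identity matrix, and $\mathcal S=\Gamma^{-1/2}\nabla_\vt\log p_n(X^n;\vt)$ is asymptotically standard normal.
\end{lemma}
\begin{proof}
Write $\psi_\vt=(\xi e_1,e_2,e_3)^\top$, where the $e_j$ are functions of $Z$. By Lemma \ref{erg}, the first assertion reduces to $\E e_j^2\to1$ and $\E e_2e_3\to0$. In case (A), up to terms $o_2(1)$,
\[
e_1=-\frac W{\sqrt\tau},\qquad e_2=\frac{W^2-\tau}{\sqrt2\,\tau},\qquad e_3=\frac{(M-\mu)/\mu-W/\tau}{\sqrt{1/\mu+1/\tau}}.
\]
We conclude by \eqref{mom}, since $\E[W(M-\mu)]=0$ and $\E[W^2(M-\mu)]=\mu v=o(\tau\sqrt\mu)$.

In case (B), $\mu J\to\infty$ and $e_3=e_1+o_2(1)$. The periodic functions $\alpha_\tau/\sqrt J$ and $\beta_\tau/\sqrt K$ converge uniformly to an odd and an even function, each of norm one in $L^2(w_{\tau_\infty})$. When $\tau_\infty=\infty$, the limits are $-\sqrt2\sin2\pi x$ and $-\sqrt2\cos2\pi x$. We conclude by \eqref{weak}.

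The scores are martingale differences. So \eqref{scoreS} shows that $\E[\psi_{\vt,k}|\F_k]=o(1)(1+|\xi_k|)$ and $\mathcal S=n^{-1/2}\sum_k(\psi_{\vt,k}-\E[\psi_{\vt,k}|\F_k])+o_\P(1)$. As $\E|\psi_{\vt,k}|^4=o(n)$, the martingale central limit theorem applies to every linear combination.
\end{proof}

Lemmas \ref{exp}--\ref{main} give \eqref{lan}. If $\lambda\to\infty$, then $\tau/\mu=\sigma^2(1+v)/\lambda+v\to0$, so that $\Gamma^\theta/T\asymp\mu J\to\infty$ in case (A) as well as in case (B). Theorem \ref{sub} is proved.

\subsection{Above the threshold}
Let $\vt$ be supercritical, and let $\theta'=\theta+h\sqrt{2\theta/T}$ with $h$ bounded. By \eqref{tauthr}, $\tau\to\infty$, and for some $\gamma>0$ and all large $n$,
\[
\tau q^2\le(n\wedge\Delta^{-2})^{-1-2\gamma}
\]
uniformly along the segment from $\theta$ to $\theta'$. The martingale central limit theorem shows that
\[
\mathcal S^G=-(n\kappa)^{-1/2}\sum_k\xi_kZ_k
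\]
is asymptotically $\cN(0,1)$. We prove \eqref{lan} with this sequence. By passing to subsequences, it suffices to consider two cases.

If $n^{1+\gamma}\ge\Delta^{-2}$, then $\mu q^2\asymp\Delta^{-2}\tau q^2\to0$. The term $\alpha_\tau(W)=O(q)$ in \eqref{scoreB} is then negligible, and $l_t=-h\xi Z_t/\sqrt\kappa+(1+|\xi|)o_2(1)$. By \eqref{res},
\[
\|z_\theta-Z_t\|_p\le C\Delta\vs T^{-1/2}(1+|\xi|)=o(\sqrt\kappa)(1+|\xi|).
\]
So Lemma \ref{exp} applies with $\chi=-h\xi z_\theta/\sqrt\kappa$. Here $Q=h^2+o_\P(1)$ and $n^{-1/2}\sum_kl_{0,k}=h\mathcal S^G+o_\P(1)$, as required.

If $n^{1+\gamma}<\Delta^{-2}$, then $n(q^2+\epsilon^2)\to0$. By Proposition \ref{llt}, $\int(\sqrt f-\sqrt{\phi_\kappa})^2\le C(q^2+\epsilon^2)$. At both $\theta$ and $\theta'$, the law of $X^n$ is therefore within $o(1)$ in total variation of the law of the autoregression in which $f$ is replaced by $\phi_\kappa$. For this Gaussian model, direct differentiation gives \eqref{scoreB} with $\alpha_\tau$ and $q$ replaced by zero. The argument of the first case then gives its expansion. The likelihood ratios of the two models differ by $o_\P(1)$, and the Gaussian one is bounded away from zero in probability. So the expansion carries over, and Theorem \ref{super} is proved.

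\section{Proof of Theorem \ref{est}}

At any intensity, the ratio in the definition of $\hat\theta^{\rm LS}$ equals $\rho+a\sum_k\xi_kZ_k/(\vs\sum_k\xi_k^2)$. By Lemma \ref{erg},
\[
\sqrt{T/(2\theta)}\,(\hat\theta^{\rm LS}-\theta)=\mathcal S^G+o_\P(1).
\]
Next, $X_{t_{k+1}}-X_{t_k}=aZ_k-(1-\rho)\vs\xi_k$ and $(1-\rho)^2\vs^2=o(\kappa)$. By \eqref{mom} and $n\mu\to\infty$, the statistic in step (4) is $(\sigma^2+\lambda)(1+o_\P(1))$. As $\lambda^*\to\infty$, this step selects the correct side of the threshold with probability tending to one. This settles the supercritical case. From now on the sequence is subcritical, and we study $\hat\theta^{(3)}$.

We use the coordinate $\omega=\vs\Delta(\theta'-\theta)$, and write $\hat\omega_j$ for its value at $\hat\theta^{(j)}$. By \eqref{res},
\[
Y_k(\theta')+\mu\equiv W_k+d_k(\omega)\pmod 1,\qquad d_k(\omega)=b\vs\xi_k+\eta Z_k,
\]
where $b\vs=\omega(1+O(\Delta))$ and $|\eta|\le C|\omega|/\vs$. For $j\in\{0,1\}$, define
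\[
F_j(\omega)=\frac{e^{2\pi i\mu}R_j(\theta')}{q\vs^j}=\frac1{nq}\sum_k\xi_k^je^{2\pi i(W_k+d_k(\omega))},\qquad\Phi_j(\omega)=\frac1n\sum_k\xi_k^je^{2\pi i\omega\xi_k}.
\]
Centering each summand conditionally on $\F_k$ gives
\begin{equation}\label{dec}
F_j(\omega)=\frac{\tilde q(\eta)}q\,\Phi_j(b\vs)+\mathcal M_j(\omega),
\end{equation}
where $\mathcal M_j$ is a sum of martingale differences. By \eqref{Psi},
\begin{equation}\label{qt}
\tilde q(\eta):=\E e^{2\pi i(W+\eta Z)}=q\exp\big\{\mu(e^{2\pi i\eta}-1-2\pi i\eta)+O(\tau|\eta|+\tau\Delta)\big\}.
\end{equation}

\subsection{The global search}
\begin{lemma}\label{glob}
We have $\hat\omega_1=o_\P(1)$.
\end{lemma}
\begin{proof}
For $\theta'\in\Theta$ we have $|\eta|\le C\Delta$ and $|b\vs|\le\Omega:=C\Delta\vs$. If $\vs$ is bounded there is nothing to prove, so assume $\vs\to\infty$. By \eqref{subfacts} and \eqref{qt}, $|\tilde q(\eta)|\le q(1+o(1))$ uniformly on $\Theta$, and $\tilde q(0)\sim q$.

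Azuma's inequality gives $\P(|\mathcal M_0(\omega)|>u)\le4\exp(-cu^2n^\gamma)$. Since $\vs$ and $1/q$ are bounded by powers of $n$, so is the expected Lipschitz constant of $\mathcal M_0$ in $\theta'$. A union bound over a grid of polynomial size yields $\sup_\Theta|\mathcal M_0|=o_\P(1)$. Thus $|F_0(0)|\to1$, and by \eqref{dec} it suffices to prove that
\begin{equation}\label{ecf}
|\Phi_0(\omega)|\le e^{-c\omega^2}+o_\P(1)\quad\text{uniformly for }|\omega|\le\Omega.
\end{equation}

For $|\omega|\le\Omega+1$, the frequency $u=2\pi\omega/\vs$ tends to zero. Hence
\begin{align*}
\big|\E[e^{2\pi i\omega\xi_{k+j}}|\F_k]\big|&=\exp\Big(-\int_0^{j\Delta}\Big\{\frac{\sigma^2u^2}2e^{-2\theta r}+\lambda\big(1-\cos(ue^{-\theta r})\big)\Big\}dr\Big)\\
&\le\exp\big(-c\omega^2(j\Delta\wedge1)\big).
\end{align*}
Summing over the indices, we obtain
\[
|\E\Phi_0(\omega)|\le e^{-c\omega^2}+\frac CT,\qquad\E|\Phi_0(\omega)|^2\le C\Big(\frac1n+\frac1{T\omega^2}+e^{-c\omega^2}\Big).
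\]
Note that $\Omega\le C\sqrt{\tau/\Delta}=o(1/\Delta)=o(n)$. Use Lemma \ref{erg} for $|\omega|\le\omega_0$ and the second bound for $|\omega|>\omega_0$, and let $\omega_0\to\infty$ after $n$. This gives
\[
\E\int_{|\omega|\le\Omega+1}|\Phi_0-\E\Phi_0|^2d\omega\to0.
\]
The Lipschitz constant of $\Phi_0-\E\Phi_0$ is at most $2\pi n^{-1}\sum_k(|\xi_k|+\E|\xi_k|)=O_\P(1)$. So this function tends to zero uniformly on $[-\Omega,\Omega]$, in probability, which proves \eqref{ecf}.
\end{proof}

\subsection{A rate-optimal estimator}
By \eqref{qt}, $\tilde q(0)=|\tilde q(0)|e^{2\pi im_0}$ with $m_0=O(\tau\Delta)=o(\ell)$. The variables $S_k=\sin2\pi(W_k-m_0)$ are exactly centered, and $\|S_k\|_p\le C\ell$.

\begin{lemma}\label{loc}
We have
\begin{equation}\label{om2}
\hat\omega_2=-\frac1{2\pi nq}\sum_k\xi_kS_k+o_\P\big((nJ)^{-1/2}\big)=O_\P\big((nJ)^{-1/2}\big).
\end{equation}
Moreover, $\hat\tau-\tau=o_\P(\ell^2)$ and $\langle\hat m-\mu\rangle=o_\P(\ell)$.
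\end{lemma}
\begin{proof}
Let $\omega$ range over a small fixed complex disc around zero. There $\mu|\eta|^2=O(\Delta)$ and $\tau|\eta|\le C\tau/\vs\le C\sqrt{\tau\Delta}$, so $\tilde q(\eta)/q\to1$ uniformly. Since $aZ_k/\vs=\xi_{k+1}-\rho\xi_k$, the exponential moments in Lemma \ref{erg} give $\E|\mathcal M_j(\omega)|^2\le C/(nq^2)\to0$. They also show that $\Phi_j$ and its derivatives are bounded in probability on every disc.

All these functions are analytic. By \eqref{dec} and Cauchy's formula, $F_j-\Phi_j$ and its derivative tend to zero in probability, uniformly on a smaller disc. By Lemma \ref{erg}, uniformly on any real interval shrinking to zero,
\[
F_0\to1,\qquad F_0'\to0,\qquad F_1\to0,\qquad F_1'\to2\pi i .
\]
The derivative of $H=\mathrm{Im}(\overline{F_0}F_1)$ thus tends to $2\pi$ uniformly on such intervals.

Multiplying $F_0(0)$ and $F_1(0)$ by $e^{-2\pi im_0}$ does not change $H(0)$. After this rotation their real parts tend to $1$ and $0$. Their imaginary parts are the martingale sums $(nq)^{-1}\sum_k\xi_k^jS_k$, which are of order $\ell/(q\sqrt n)\asymp(nJ)^{-1/2}$. Therefore
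\[
H(0)=(nq)^{-1}\sum_k\xi_kS_k+o_\P((nJ)^{-1/2}).
\]
By Lemma \ref{glob}, we may choose $u_n\to0$ such that $|\hat\omega_1|+(nJ)^{-1/2}=o_\P(u_n)$. With probability tending to one, $H$ has exactly one zero in $[-u_n,u_n]$, and this zero has the expansion \eqref{om2}. It is the zero nearest to $\hat\omega_1$, and it corresponds to a point of $\Theta$ because $\Gamma^\theta\to\infty$. So it equals $\hat\omega_2$.

By definition, $qF_0(\hat\omega_2)=\exp(-2\pi^2\hat\tau-2\pi i(\hat m-\mu))$. In case (B), the remaining assertions follow from $F_0(\hat\omega_2)\to1$. In case (A), $\hat\omega_2=o_\P(\sqrt\tau)$. Expanding the exponentials in $F_0$ to second order and using \eqref{mom}, we see that $qF_0(\hat\omega_2)$ has real part $1-2\pi^2\tau+o_\P(\tau)$ and imaginary part $o_\P(\sqrt\tau)$. This gives the same conclusion.
\end{proof}

\subsection{The one-step correction}
\begin{lemma}\label{lin}
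Let $\varphi(x,t)$, which may depend on $n$, be smooth and $1$-periodic in $x$. Suppose that $|\partial_x^i\partial_t^j\varphi|\le C\ell^{-i-2j}(1+\langle x\rangle/\ell)^C$ for $i+j\le3$ and $|t-\tau|\le\ell^2/2$. Then
\begin{align*}
\frac1{\sqrt n}\sum_k(\xi_k-\bar\xi)\varphi(\hat W_k,\hat\tau)&=\frac1{\sqrt n}\sum_k\xi_k\big\{\varphi(W_k,\tau)-\E\varphi(W,\tau)\big\}\\
&\quad+\sqrt n\,\hat\omega_2\big\{\E\partial_x\varphi(W,\tau)+o_\P(1/\ell)\big\}+o_\P(1).
\end{align*}
\end{lemma}
\begin{proof}
Choose the representative of $\hat m$ nearest to $\mu$. Then $\hat W_k\equiv W_k+(\hat m-\mu)+d_k(\hat\omega_2)$. Consider the random field
\[
\mathcal G(u_1,u_2)=n^{-1/2}\sum_k(\xi_k-\bar\xi)\,\varphi(W_k+\ell u_1,\tau+\ell^2u_2),\qquad|u_1|,|u_2|\le1/2.
\]
The weights sum to zero, so we may subtract from each value of $\varphi$ its expectation. Then $\mathcal G=\mathcal G_1-\bar\xi\mathcal G_0$, where $\mathcal G_j$ is the martingale sum with weights $\xi_k^j$. The derivatives of $\mathcal G_j$ of order at most three have bounded second moments. By the Sobolev embedding of $W^{3,2}$ in $C^1$ on the square, the $C^1$ norms of $\mathcal G_0$ and $\mathcal G_1$ are $O_\P(1)$. By Lemma \ref{loc}, the value of $\mathcal G$ at $((\hat m-\mu)/\ell,(\hat\tau-\tau)/\ell^2)$ is $\mathcal G_1(0,0)+o_\P(1)$.

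It remains to add the shifts $d_k(\hat\omega_2)=\hat\omega_2(\xi_k+r_k)$. Here $|r_k|\le C(\Delta|\xi_k|+|Z_k|/\vs)$, and this bound tends to zero in every $L^p$. By Taylor's formula and $\hat\omega_2=o_\P(\ell)$, the shifts contribute
\[
\sqrt n\,\hat\omega_2\Big\{\frac1n\sum_k\xi_k^2\,\partial_x\varphi(W_k,\tau)+o_\P(1/\ell)\Big\}.
\]
As $W_k$ is independent of $\F_k$, Lemma \ref{erg} shows that the average is $\E\partial_x\varphi(W,\tau)+o_\P(1/\ell)$.
\end{proof}

We can now finish the proof. By Lemmas \ref{wrap}(i) and \ref{loc}, $J(\hat\tau)/J\to1$ in probability. Hence
\begin{equation}\label{last}
\sqrt{\Gamma^\theta}\,(\hat\theta^{(3)}-\theta)=\sqrt{nJ}\,\hat\omega_2+\frac{1+o_\P(1)}{\sqrt{nJ}}\sum_k(\xi_k-\bar\xi)\alpha_{\hat\tau}(\hat W_k).
\end{equation}

Suppose that $\tau$ is bounded, and apply Lemma \ref{lin} to $\varphi(x,t)=\alpha_t(x)/\sqrt J$. We have $\E\alpha'_\tau(W)\sim-J$. This follows from Lemma \ref{wrap}(iii) in case (A), and from \eqref{weak} and $\int_0^1\alpha_\tau'w_\tau=-J$ in case (B). Since $1/\ell\asymp\sqrt J$, the terms in $\hat\omega_2$ cancel up to $o_\P(1)$. So \eqref{last} equals
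\[
(nJ)^{-1/2}\sum_k\xi_k\{\alpha_\tau(W_k)-\E\alpha_\tau(W)\}+o_\P(1),
\]
which is asymptotically $\cN(0,1)$ by the proof of Lemma \ref{main}.

Suppose that $\tau\to\infty$. Write $\alpha_t(x)=-4\pi e^{-2\pi^2t}\sin2\pi x+q^2\varphi(x,t)$. By step (2), both $\sum_k\sin2\pi\hat W_k$ and $\sum_k\xi_k\sin2\pi\hat W_k$ vanish, so only $\varphi$ contributes to the sum in \eqref{last}. The Fourier series of $w_t$ shows that Lemma \ref{lin} applies to $\varphi$, and \eqref{weak} gives $\E\partial_x\varphi(W,\tau)\to0$. The second term of \eqref{last} is thus $O(q)\{O_\P(1)+o_\P(1/q)\}=o_\P(1)$. By \eqref{om2} and $J\sim8\pi^2q^2$, the first term is $-\sqrt{2/n}\sum_k\xi_kS_k+o_\P(1)$. As $\E S_k^2\to1/2$, it is asymptotically $\cN(0,1)$. Theorem \ref{est} is proved.

\section{Conclusion}

We have found the efficiency bound for the drift, and an estimator attaining it, at all noncritical intensities. Unit jumps can reduce the variance by the factor $12/(\theta\Delta_n)^2$ and by no more. They remain useful long after every sampling interval contains many of them, when discarding increments with jumps is no longer possible.

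Two questions are left open. In the window $\lambda_n/\lambda_n^*\to1$ we have computed the Fisher information, but not the limit experiment. Also, Proposition \ref{extra}(ii) shows that the LAN rate for $\lambda$ can fail globally, because adding $1/\Delta_n$ to $\lambda$ maps the shifted lattice to itself. An efficiency theory for $(\sigma^2,\lambda)$ in that range has to take this integer ambiguity into account.

\section{Appendix}

\subsection{The wrapped normal law}
\begin{proof}[Proof of Lemma \ref{wrap}]
For $\tau\ge1$ we have $w_\tau(x)=1+2q\cos2\pi x+O(q^4)$, and this expansion can be differentiated in $x$ and $\tau$. It gives (ii) for $\tau\ge1$, and the equivalents as $\tau\to\infty$.

Let $\tau\le1$ and $|x|\le1/2$, and put $u_l=((x-l)^2-x^2)/\tau\ge|l|(|l|-1)$. Since $|x-l|/\sqrt\tau\le|x|/\sqrt\tau+\sqrt{u_l}$ and $w_\tau\ge\phi_\tau$,
\[
\frac{|w_\tau^{(m)}(x)|}{w_\tau(x)}\le C\tau^{-m/2}\sum_l\Big(1+\frac{|x|}{\sqrt\tau}+\sqrt{u_l}\Big)^me^{-u_l/2}\le C\tau^{-m/2}\Big(1+\frac{|x|}{\sqrt\tau}\Big)^m.
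\]
With $\partial_\tau w_\tau=w_\tau''/2$, this proves (ii).

For $|x|\le1/4$, the derivatives of $\log(w_\tau/\phi_\tau)$ are $O(e^{-c/\tau})$. By \eqref{mom}, $\P(|W|>1/4)=O(\tau^m)$ for every $m$. Together with (ii), this proves (iii). The same argument applies to an $\cN(0,\tau)$ variable $W_*$, and gives the equivalents as $\tau\to0$. The two-sided bounds follow from the equivalents, by continuity and positivity. Finally, $\alpha_\tau(W_*)=-\E[W_*/\tau\,|\,W_*\bmod1]$, so $J\le1/\tau$.
\end{proof}

\subsection{A local limit theorem for the transition density}
\begin{proof}[Proof of Proposition \ref{llt}]
Put $L=\log\mu$ and $t=z/\kappa$. We invert the Laplace transform on the line $\zeta=t+iu$. The functions $f$, $f'$, $f''$, $\partial_\mu f-f'$ and $\partial_\delta f$ are of the form
\[
\mathcal I(\Pi)=\frac1{2\pi}\int\Pi(\zeta)e^{\Psi(\zeta)-\zeta z}du,
\]
with $\Pi$ equal to $1$, $-\zeta$, $\zeta^2$, $\E e^{\zeta V}-1$ and $\mu\zeta\E[\dot Ve^{\zeta V}]$ respectively. Each multiplier is bounded by $C\mu(1+u^2)$. Write $u=2\pi k+\nu$ with $|\nu|\le\pi$, put $\zeta_0=t+i\nu$, and let
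\[
\mathcal R=\{u:\ \mu\nu^2+\tau k^2\le L^2\}.
\]

\emph{Inside $\mathcal R$.} Since $\delta\le C\sqrt{\tau/\mu}$, we have $|\zeta_0|+\delta|\zeta|\le CL/\sqrt\mu$ and $\tau|\zeta|^2\le CL^2$. Also $\mu|\zeta_0|^3+\tau|k\zeta_0|\le C\epsilon$, because $|k|\le k^2$. So \eqref{Psi} gives
\[
\Psi(\zeta)-\zeta z=-2\pi ik(z+\mu)-2\pi^2k^2\tau+\tfrac12\kappa\zeta_0^2-\zeta_0z+O(\epsilon).
\]
By the choice of $t$, $\frac12\kappa\zeta_0^2-\zeta_0z=-z^2/(2\kappa)-\kappa\nu^2/2$. Thus
\begin{equation}\label{in}
\frac1{2\pi}e^{\Psi(\zeta)-\zeta z}=\phi_\kappa(z)\,q^{k^2}e^{-2\pi ik(z+\mu)}\phi_{1/\kappa}(\nu)\,(1+O(\epsilon)).
\end{equation}
Taking $u=0$ shows that $e^{\Psi(t)-tz}\le C\sqrt\kappa\,\phi_\kappa(z)$.

\emph{Outside $\mathcal R$.} We have
\[
\mathrm{Re}\,\Psi(\zeta)-\Psi(t)\le-su^2/2-c\mu\,\E[1-\cos uV].
\]
If $\delta|u|\le1$, then $|\nu+u(V-1)|\le\pi+1$, and so
\[
\E[1-\cos uV]\ge c\,\E(\nu+u(V-1))^2=c(\nu^2+vu^2).
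\]
In this range $\mathrm{Re}\,\Psi(\zeta)-\Psi(t)\le-c(\mu\nu^2+\tau k^2)$. If $\delta|u|>1$, then $uV$ has density at least $1/(2\delta|u|)$ on an interval of length $\delta|u|$, and $\E[1-\cos uV]\ge c$. Since $1/s\le C\sqrt\mu$ in case (B), the complement of $\mathcal R$ contributes at most
\[
C\mu^C(e^{-cL^2}+e^{-c\mu})\phi_\kappa(z)=O(\mu^{-10})\phi_\kappa(z)
\]
to each integral. This is smaller than all the error terms in the statement.

\emph{Evaluation.} For the three polynomial multipliers, we may sum the main term of \eqref{in} over all $k\in\Z$ and integrate it over all real $\nu$, at the same negligible cost. Moreover,
\begin{equation}\label{sumk}
\sum_{k\in\Z}q^{k^2}\int|\zeta|^j\phi_{1/\kappa}(\nu)d\nu\le C(q+r(z)^j),\qquad j=1,2.
\end{equation}
With $w_\tau$ evaluated at $z+\mu$, we obtain
\[
\frac f{\phi_\kappa}=w_\tau+O(\epsilon),\qquad\frac{f'}{\phi_\kappa}=w_\tau'-tw_\tau+O\big(\epsilon(q+r(z))\big),\qquad\frac{f''}{\phi_\kappa}=w_\tau''+O(\epsilon).
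\]
On $\mathcal R$, the fourth multiplier is $O(|\zeta_0|+\delta^2|\zeta|^2)=O(\epsilon)$. Since $\E\dot V=0$, the fifth equals $\mu\zeta e^\zeta\E[\dot V(e^{\zeta(V-1)}-1)]=O(\mu\delta|\zeta|^2)$, and \eqref{sumk} applies. It remains to divide by $f$, using that $w_\tau\ge c$ and $|w'_\tau|+|w''_\tau|\le Cq$ in case (B).
\end{proof}

\subsection{Fisher information and ambiguity of the intensity}
\begin{proof}[Proof of Proposition \ref{extra}]
(i) The Fisher information is the sum of the second moments of the one-step scores, and $n^{-1}\sum_k\E\xi_k^2\to1$. In case (A), it is equivalent to $\Gamma^\theta$ by \eqref{scoreS}, and $T=o(\Gamma^\theta)$ by Theorem \ref{sub}. In case (B), \eqref{weak} gives $\E(\alpha_\tau(W)-Z/\kappa)^2\sim J+1/\kappa$. We conclude by \eqref{scoreB}, because $n\Delta^2\vs^2/\kappa\sim T/(2\theta)$.

(ii) Keep $\delta$ and $s$ fixed, and let $(M',W',Z')$ be given by \eqref{Z} with $\mu+1$ in place of $\mu$. We first show that the Hellinger distance between the laws of $Z$ and $Z'=(M'-1)-\mu+W'$ is $O(1/\mu)$.

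Let $V$ be independent of all the variables in \eqref{Z}, and put $W^t=W+t(V-1)$ for $t\in[0,1]$. For a test function $\varphi$, the identity for $g$ and \eqref{dual} give
\[
\partial_t\E\varphi(M,W^t)=t\,\E[g(V)\,\partial_w^2\varphi(M,W^t)]=t\,\E[g(V)\cH_2\,\varphi(M,W^t)].
\]
The Fisher information of this path of laws is at most $C\delta^4/\tau^2\le C/\mu^2$. So the laws of $(M,W)$ and $(M,W^1)$ are at Hellinger distance $O(1/\mu)$.

The pairs $(M,W^1)$ and $(M'-1,W')$ have the same conditional laws given a nonnegative first coordinate. For $|l-\mu|\le\mu^{2/3}$,
\[
\log\frac{\P(M'-1=l)}{\P(M=l)}=-1+l\log\Big(1+\frac1\mu\Big)-\log\frac{l+1}{\mu+1}=O\Big(\frac1\mu+\frac{(l-\mu)^2}{\mu^2}\Big).
\]
The other values of $l$ have probability $O(e^{-c\mu^{1/3}})$ under both laws. So these pairs are also at Hellinger distance $O(1/\mu)$, which proves the claim.

Now take $j=\lceil\mu/\sqrt n\rceil\asymp\mu/\sqrt n$ and $\lambda'=\lambda+j/\Delta$. By the triangle inequality, the two innovation laws are at Hellinger distance $O(n^{-1/2})$. The affinity of their $n$-fold products is at least $(1-C/n)^n\ge c$. The sample is the same function of the innovations under both parameters, so the total variation distance stays bounded away from one. Finally, $\Gamma^\lambda(\lambda'-\lambda)^2\ge nJ\to\infty$.
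\end{proof}

\begin{thebibliography}{99}

\bibitem{BBM} Bally, V., Bavouzet, M.-P. and Messaoud, M. (2007), Integration by parts formula for locally smooth laws and applications to sensitivity computations, {\it Ann. Appl. Probab.}, {\bf 17}, 33-66.

\bibitem{BM} Bobkov, S. G. and Marsiglietti, A. (2020), Local limit theorems for smoothed Bernoulli and other convolutions, {\it Theory Probab. Appl.}, {\bf 65}, 62-81.

\bibitem{CP} Carlen, E. and Pardoux, E. (1990), Differential calculus and integration by parts on Poisson space, in {\it Stochastics, Algebra and Analysis in Classical and Quantum Dynamics}, Kluwer, 63-73.

\bibitem{DH} Duval, C. and Hoffmann, M. (2011), Statistical inference across time scales, arXiv:1106.1031.

\bibitem{GLM} Gloter, A., Loukianova, D. and Mai, H. (2016), Jump filtering and efficient drift estimation for L\'evy-driven SDE's, arXiv:1603.05290.

\bibitem{G} Gobet, E. (2002), LAN property for ergodic diffusions with discrete observations, {\it Ann. I. H. Poincar\'e}, {\bf 38}, 711-737.

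\bibitem{HH} Hall, P. and Heyde, C. C. (1980), {\it Martingale Limit Theory and Its Application}, Academic Press.

\bibitem{J} Jeganathan, P. (1982), On the asymptotic theory of estimation when the limit of the log-likelihood ratios is mixed normal, {\it Sankhy\=a Ser. A}, {\bf 44}, 173-212.

\bibitem{K} Kawai, R. (2013), Local asymptotic normality property for Ornstein-Uhlenbeck processes with jumps under discrete sampling, {\it J. Theor. Probab.}, {\bf 26}, 932-967.

\bibitem{KNT} Kohatsu-Higa, A., Nualart, E. and Tran, N. K. (2015), LAN property for an ergodic diffusion with jumps, arXiv:1506.00776.

\bibitem{LY} Le Cam, L. and Yang, G. L. (1990), {\it Asymptotics in Statistics: Some Basic Concepts}, Springer.

\bibitem{M} Mai, H. (2014), Efficient maximum likelihood estimation for L\'evy-driven Ornstein-Uhlenbeck processes, {\it Bernoulli}, {\bf 20}, 919-957.

\bibitem{Ma} Mariucci, E. (2014), Asymptotic equivalence for inhomogeneous jump diffusion processes and white noise, arXiv:1405.0480.

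\bibitem{OU} Ogihara, T. and Uehara, Y. (2021), Local asymptotic mixed normality via transition density approximation and an application to ergodic jump-diffusion processes, arXiv:2105.00284.

\bibitem{RB} Rife, D. C. and Boorstyn, R. R. (1974), Single-tone parameter estimation from discrete-time observations, {\it IEEE Trans. Inform. Theory}, {\bf 20}, 591-598.

\bibitem{S} Stein, C. (1986), {\it Approximate Computation of Expectations}, IMS Lecture Notes 7.

\bibitem{TL} Tamborrino, M. and Lansky, P. (2020), Shot noise, weak convergence and diffusion approximations, arXiv:2005.06067.

\bibitem{T} Tran, N. K. (2015), LAN property for an ergodic Ornstein-Uhlenbeck process with Poisson jumps, arXiv:1506.07270.

\end{thebibliography}
\end{document}
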